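# Recovering a Fixed Signal in a Union of L Subspaces of Dimension s from s + O(log L) Gaussian Measurements and a Nearest-Subspace Oracle

Claude

*Autonomous unpublished manuscript*

A signal with unknown block structure lies in one of many candidate subspaces. We consider any $L\ge2$ subspaces of a common dimension $s$, accessed through an oracle that returns the one nearest to a given vector. A pursuit with two oracle calls per iteration is shown to recover any fixed signal in their union exactly, with probability at least $1-1/L$, from $s+O(\log L)$ noiseless Gaussian measurements. Earlier guarantees of this generality need a constant multiple of $s+\log L$. The pursuit converges linearly and is stable under model error and under noise independent of the matrix. Convergence and stability extend to infinite unions with a rational parametrization. Conversely, with at most $s+\alpha\log L$ measurements and $\alpha<2$, every decoder that sees the model only through the oracle needs $L^{\Omega(1)}$ calls on some model.

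## 1. Introduction

Block orthogonal matching pursuit [1] and its generalized version, BgOMP [2], recover signals whose nonzero entries occur in a few blocks. Chen and Ge [3] and Xia et al. [4] study BgOMP with $K$ active blocks and $N$ selections per iteration, under a block restricted isometry constant below $1/\sqrt{K/N+1}$. The motivation in [4] is a signal whose block structure is unknown, although the analysis there uses a fixed partition. Unknown boundaries are treated in [5] under conditions on isometry, separation, and magnitudes.

A basic question lies behind these results. If the structure is known and the signal has $s$ free coefficients, then $s$ measurements suffice. How many more does a pursuit need when the structure is unknown?

Each possible structure defines a subspace, so the natural setting is a union of $L$ subspaces of dimension $s$ [6, 7]. Exhaustive search recovers a fixed signal from $s+1$ Gaussian measurements. Iterative methods replace this search by a routine that projects onto the model, and their guarantees require a constant multiple of $s+\log L$ measurements [8–11]. No argument that makes the matrix injective on the whole union can go below $2s$ when two of the subspaces meet only at zero.

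Leading constant one is known in special asymptotic settings. Donoho, Johnstone, and Montanari [12] approach it by message passing for a known partition into long blocks. Spatially coupled matrices attain it for signals with a known coordinate distribution [13]. State evolution also covers general Lipschitz denoisers [14]. These analyses locate the threshold to within $o(n)$ in ambient dimension $n$, so they do not resolve a smaller additive term.

This paper shows that the cost of unknown structure is additive. For every finite family of subspaces of equal dimension with an exact nearest-subspace oracle, $s+O(\log L)$ Gaussian measurements suffice for a fixed signal (Theorem 1). No condition is placed on the angles between the subspaces or on the signal magnitudes, and the subspaces need not come from a common basis. The theorem also covers rationally parametrized infinite families. For decoders that see a finite model only through the oracle, the order $\log L$ is optimal in the worst case (Theorem 2). To our knowledge, both results are new.

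Two earlier ideas are used. The first is the correction of a least squares estimate by its residual, scaled by the remaining degrees of freedom, as in debiased regression [15]. The second comes from model aggregation, where combining distant candidates improves on selecting one [16, 17]. In particular, our two oracle calls resemble the two stages of Audibert's star algorithm [17]. The new steps are to obtain a distant candidate from an ordinary projection oracle, and to turn its distance into spare measurements by a partial intersection.

## 2. Preliminaries

The measurements are

$$y=Ax+v,\tag{1}$$

where $A\in\mathbb R^{m\times n}$. Except in Theorem 2, $A$ has independent $N(0,1)$ entries and $1\le s<m\le n$. The signal $x$ and the noise $v$ are fixed. By conditioning, this includes any pair independent of $A$. Put $q=m-s$ and $\sigma^2=\|v\|^2/m$. Norms without a subscript are Euclidean or operator norms, logarithms are natural, and $C$ denotes an absolute constant that may change from line to line.

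A *model* $\mathcal V$ is a family of $s$-dimensional subspaces of $\mathbb R^n$. An *oracle* $\mathcal O$ returns a member of $\mathcal V$ nearest to a given vector, with ties broken arbitrarily. We write $P_V$ for the orthogonal projector onto $V$, and $P_V^\perp=I-P_V$.

We assume that $\mathcal V$ is a union of $L$ families $\{V(\theta):\theta\in\Theta\}$ with $\Theta\subset\mathbb R^p$. In each family, $P_{V(\theta)}$ is a polynomial matrix divided by a polynomial that does not vanish on $\Theta$, with all degrees at most $\nu\ge1$. The *complexity* of the model is

$$H=\log(2L)+p\log(2n\nu).\tag{2}$$

An arbitrary family of $L$ subspaces is the case $p=0$.

For subspaces $W,V$, define

$$D(W,V)=\operatorname{tr}(P_WP_V^\perp)=\|P_V^\perp P_W\|_F^2 .$$

For coordinate subspaces, this counts the indices of $W$ that are missing from $V$. It is monotone in $W$. For equal dimensions, $D(V,V')=\frac12\|P_V-P_{V'}\|_F^2$. Thus, on $\mathcal V$, it is symmetric and satisfies $D(V,V'')\le2D(V,V')+2D(V',V'')$.

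For a subspace $W$ of dimension at most $s$, let

$$\begin{gathered}k_W=m-\dim W,\qquad x_W=\arg\min_{z\in W}\|y-Az\|,\qquad r_W=y-Ax_W,\\ \tau_W=\frac{\|r_W\|}{k_W},\qquad u_W=x_W+\frac{A^Tr_W}{k_W}.\end{gathered}$$

The vector $u_W$ will behave like $x$ plus white noise of standard deviation $\tau_W$.

Let $G$ be an $s\times n$ standard Gaussian matrix, and let $G_j$ consist of its first $j$ rows. The *partial intersection* of $V_1,V_2\in\mathcal V$ is

$$V_1\sqcap V_2=\{z\in V_1:G_jP_{V_2}^\perp z=0\},\qquad j=\begin{cases}0,&D(V_1,V_2)<q,\\ \lfloor D(V_1,V_2)/300\rfloor,&\text{otherwise.}\end{cases}\tag{3}$$

It contains $V_1\cap V_2$, and it equals $V_1$ when $j=0$. The resulting method is Algorithm 1. Its numerical constants have not been optimized.

> **Input:** $A$, $y$, and the oracle $\mathcal O$.
>
> **Initialization:** Draw $G$ and $\xi\sim N(0,I_n)$, independently of each other and of $A$. Set $\lambda=1/200$, $W_0=\{0\}$, and $t=0$.
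>
> **Step 1:** Put $W=W_t$ and $x^t=x_W$. If $\tau_W=0$, stop.
>
> **Step 2:** $V_1=\mathcal O(u_W)$.
>
> **Step 3:** $V_2=\mathcal O(u_W+\lambda\tau_WP_{V_1}^\perp\xi)$.
>
> **Step 4:** $W'=V_1\sqcap V_2$.
>
> **Step 5:** If $\tau_{W'}>\tau_W/2$, stop. Otherwise set $W_{t+1}=W'$, increase $t$, and return to Step 1.
>
> **Output:** $x^t$.

ALGORITHM 1: Intersection pursuit.

After a stop, all later iterates are defined to equal the output. An iteration takes two oracle calls and $O(n^3)$ arithmetic operations. Neither $H$ nor the noise level has to be known.

We use the following standard inequality (see [18, Example 2.12]). If $g$ is a standard Gaussian vector, $S$ is symmetric, and $h>0$, then with probability at least $1-2e^{-h}$,

$$|g^TSg-\operatorname{tr}S|\le2\|S\|_F\sqrt h+2\|S\|h.\tag{4}$$

## 3. Analysis of Intersection Pursuit

A model subspace leaves only $q$ spare measurements. The first oracle call may select a subspace at distance $D$ from the true one, with squared approximation error of order $\tau_W^2\sqrt{DH}$. Since $D$ can be as large as $s$, the $q$ spare measurements may not compensate for this error. Step 3 rewards distance from $V_1$, so it finds a second good candidate roughly as far from $V_1$ as the true subspace, or farther. Step 4 then frees a number of measurements proportional to that distance.

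Fix $V_*\in\mathcal V$ and $\delta\in(0,1)$. Write $P_*=P_{V_*}$ and

$$\rho_W=\|P_W^\perp x\|^2+\sigma^2,\qquad \rho_*=\rho_{V_*},\qquad h=C_1\bigl(H+\log(1/\delta)\bigr).$$

In both lemmas we assume $q\ge C_2h$, where $C_1,C_2$ are sufficiently large absolute constants. The constants $C$ below do not grow with $C_1$ or $C_2$.

**Lemma 1.** *With probability at least $1-\delta/2$ over $G$, the following holds for all $V_1,V_2\in\mathcal V$. The subspace $W=V_1\sqcap V_2$ has dimension $s-j$, and*

$$k_W\ge\max\Bigl\{q,\frac{D(V_1,V_2)}{300}\Bigr\},\qquad \|P_W^\perp x\|^2\le2\|P_{V_1}^\perp x\|^2+2\|P_{V_2}^\perp x\|^2.\tag{5}$$

**Lemma 2.** *Fix $G$ as in Lemma 1, and let $\mathcal W$ consist of $\{0\}$ and all partial intersections. With probability at least $1-\delta/2$ over $(A,\xi)$, the following holds for every $W\in\mathcal W$. The matrix $A$ is injective on $W$, and*

$$\tfrac12\rho_W\le k_W\tau_W^2\le2\rho_W,\qquad \|x_W-x\|^2\le Cm\tau_W^2.\tag{6}$$

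*If $\tau_W>0$, then for all $U\in\mathcal V\cup\{\mathbb R^n\}$ and $V\in\mathcal V$, the vector $\zeta=(u_W-x)/\tau_W+\lambda P_U^\perp\xi$ and the matrix $S=P_V-P_*$ satisfy*

$$|\langle\zeta,P_V^\perp x\rangle|\le C\sqrt h\,\|P_V^\perp x\|,\tag{7}$$

$$\bigl|\zeta^TS\zeta-\lambda^2\operatorname{tr}(P_U^\perp S)\bigr|\le C\Bigl(\sqrt h\,\|S\|_F+h+\sqrt{h/k_W}\,|\operatorname{tr}(P_WS)|\Bigr).\tag{8}$$

Appendices A and B prove the lemmas for $p=0$, and Appendix C extends them to $p\ge1$. Because the lemmas hold for all the subspaces at once, they apply to those chosen adaptively by the algorithm.

For a finite model and $x\ne0$, let $\Delta$ be the smallest nonzero distance from $x$ to a member of $\mathcal V$. Put $\Delta=\|x\|$ if every member contains $x$.

**Theorem 1.** *Let $\mathcal V$ be a model of $s$-dimensional subspaces with complexity $H$ and an exact oracle. Fix $x$, $v$, $V_*\in\mathcal V$, and $\delta\in(0,1)$. Suppose that $A$ is Gaussian and*

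$$m\ge s+C_0\bigl(H+\log(1/\delta)\bigr),$$

*where $C_0$ is a sufficiently large absolute constant. With probability at least $1-\delta$, the iterates of Algorithm 1 satisfy, for every $t\ge0$,*

$$\|x^t-x\|^2\le C\,4^{-t}\|x\|^2+C\,\frac{m\operatorname{dist}(x,V_*)^2+\|v\|^2}{m-s}.\tag{9}$$

*If also $\mathcal V$ is finite, $v=0$, and $0\ne x\in V_*$, then on the same event $x^t=x$ for all $t\ge\lceil\log_2(\|x\|/\Delta)\rceil+1$.*

*Proof.* We work on the events of Lemmas 1 and 2. Put $\tau_*^2=16\rho_*/(\lambda^2q)$. Call $W\in\mathcal W$ *admissible* if

$$D(W,V_*)\le2000\,k_W.$$

The initial subspace $\{0\}$ is admissible. We first show that if $W$ is admissible and $\tau_W>\tau_*$, then $W'$ is admissible and $\tau_{W'}\le\tau_W/2$. Write

$$\tau=\tau_W,\qquad k=k_W,\qquad \beta(V)=\|P_V^\perp x\|^2/\tau^2,\qquad D_V=D(V,V_*).$$

*Step 1: one oracle call.* For $S=P_V-P_*$, we have $\|S\|_F=\sqrt{2D_V}$ and

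$$\operatorname{tr}(P_WS)=\|P_*^\perp P_W\|_F^2-\|P_V^\perp P_W\|_F^2 .$$

The two norms on the right differ by at most $\|S\|_F$. Admissibility therefore gives

$$|\operatorname{tr}(P_WS)|\le\sqrt{2D_V}\,\bigl(2\sqrt{2000k}+\sqrt{2D_V}\bigr).$$

Hence the right side of (8) is at most $C(\sqrt{hD_V}+h+\sqrt{h/k}\,D_V)$. Since $\lambda$ is fixed and $h/k\le1/C_2$, a sufficiently large $C_2$ yields

$$\zeta^TS\zeta\le\lambda^2\operatorname{tr}(P_U^\perp S)+\tfrac14\lambda^2D_V+Ch.\tag{10}$$

Both queries have the form $x+\tau\zeta$, with $U=\mathbb R^n$ for the first and $U=V_1$ for the second. The answer $V$ is at least as close to the query as $V_*$ is. Expanding the squared distances gives

$$\beta(V)+\frac2\tau\langle\zeta,P_V^\perp x\rangle\le\beta(V_*)+\frac2\tau\langle\zeta,P_*^\perp x\rangle+\zeta^TS\zeta .$$

By (7), each inner product term has absolute value at most half the corresponding $\beta$ plus $Ch$. Using (10) and multiplying by two, we obtain

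$$\beta(V)\le4\beta(V_*)+2\lambda^2\operatorname{tr}(P_U^\perp S)+\tfrac12\lambda^2D_V+Ch.\tag{11}$$

*Step 2: the two calls together.* Put $D_1=D(V_1,V_*)$ and $D_{12}=D(V_1,V_2)$. For the first call, (11) reads

$$\beta(V_1)\le4\beta(V_*)+\tfrac12\lambda^2D_1+Ch.$$

For the second call, $\operatorname{tr}(P_U^\perp S)=D_{12}-D_1$ and $D_{V_2}\le2D_{12}+2D_1$. Thus

$$\beta(V_2)\le4\beta(V_*)+3\lambda^2D_{12}-\lambda^2D_1+Ch.$$

Adding these inequalities, and adding $\sigma^2/\tau^2$ to both sides, gives

$$\beta(V_1)+\beta(V_2)+\frac{\sigma^2}{\tau^2}+\frac{\lambda^2}2D_1\le3\lambda^2D_{12}+\frac{8\rho_*}{\tau^2}+Ch.$$

Since $\tau>\tau_*$, we have $8\rho_*/\tau^2\le\lambda^2q/2$. For large $C_2$, also $Ch\le\lambda^2q/2$. With $k'=k_{W'}$, the first inequality in (5) now gives

$$\beta(V_1)+\beta(V_2)+\frac{\sigma^2}{\tau^2}+\frac{\lambda^2}2D_1\le901\lambda^2k'.\tag{12}$$

As $W'\subset V_1$, it follows that $D(W',V_*)\le D_1\le1802k'$. So $W'$ is admissible. By (5) and (12), $\rho_{W'}\le1802\lambda^2k'\tau^2$. Therefore, by (6),

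$$\tau_{W'}^2\le2\rho_{W'}/k'\le3604\lambda^2\tau^2<\tau^2/4 .$$

*Step 3: iteration.* By induction, the algorithm cannot stop while $\tau_{W_t}>\tau_*$. Every accepted step at least halves $\tau$, and $\tau_{W_0}^2\le2(\|x\|^2+\sigma^2)/m$. Since (6) holds on all of $\mathcal W$,

$$\|x^t-x\|^2\le Cm\max\{4^{-t}\tau_{W_0}^2,\tau_*^2\}\le C4^{-t}\|x\|^2+C\frac mq\rho_* .$$

This is (9).

For the last assertion, $\tau_*=0$. The algorithm can then stop only with $\tau_W=0$, in which case $x_W=x$. Suppose that $\tau_{W_t}>0$ at $t=\lceil\log_2(\|x\|/\Delta)\rceil$. By (12) and $k'\le m$,

$$\|P_{V_1}^\perp x\|^2+\|P_{V_2}^\perp x\|^2\le1802\lambda^24^{-t}\|x\|^2<\Delta^2.$$

Hence $x\in V_1\cap V_2\subset W'$, and $x^{t+1}=x$. □

Theorem 1 applies to every support model of [8] that has an exact projection algorithm. It also applies when the blocks are not sets of coordinates, as in the following example.

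Consider a recording with $d$ channels and $T$ samples, so that $n=dT$. For each time interval $I$, fix an orthonormal basis $\varphi_{I,1},\dots,\varphi_{I,|I|}$ of the sequences supported on $I$, such as the cosine basis. A *burst* is specified by $I$, a band $J$ of consecutive basis indices, and a channel signature $a\in\mathbb R^d\setminus\{0\}$. It spans the matrices $a\varphi_{I,i}^T$ with $i\in J$.

**Corollary 1.** *Given $K\le T$ and $s$, let $x$ be a fixed sum of at most $K$ bursts on disjoint intervals, with band sizes adding up to $s$. The intervals, bands, signatures, and coefficients are unknown. With*

$$m\ge s+C\bigl(Kd\log(2n)+\log(1/\delta)\bigr)$$

*Gaussian measurements and fixed noise $v$, Algorithm 1 satisfies $\|x^t-x\|^2\le C4^{-t}\|x\|^2+C\|v\|^2/(m-s)$ for all $t$, with probability at least $1-\delta$. Each iteration takes polynomially many arithmetic operations and singular value decompositions.*

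*Proof.* There are at most $(T^4+1)^K$ choices of intervals and bands. For each choice, the projector is a sum of terms $(aa^T/\|a\|^2)\otimes P_{I,J}$, where $P_{I,J}$ projects onto the band. We may therefore take $p=Kd$ and $\nu=2K$, which gives $H\le CKd\log(2n)$.

The oracle must maximize the squared norm of the projection of the query, and this quantity is additive over the bursts. For given $(I,J)$, the best signature is a leading left singular vector of the $d\times|J|$ coefficient matrix. Dynamic programming over the last time used, the number of bursts, and the total band size then finds the optimum. □

We next show that the additive term is necessary for decoders of this kind. It is not needed for uniqueness: with $s+1$ Gaussian rows, $A$ is almost surely injective on $V+\mathbb Rx$ for every member $V$ of a finite model.

**Theorem 2.** *For each $\alpha\in(0,2)$ there are $c>0$ and $L_0$ with the following property. Let $L\ge L_0$, $s\ge1$, $n=s-1+\lceil\log^2L\rceil$, and $s\le m\le s+\alpha\log L$. Fix any distribution of $A\in\mathbb R^{m\times n}$. Consider any randomized decoder that receives $(A,Ax)$ and accesses the model only through at most $L^c$ oracle calls.*

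*Then there are a model of $L$ subspaces of dimension $s$, an oracle for it, and a signal $x$ in their union such that the decoder returns $x$ with probability at most $1/10$. For Gaussian $A$, the instance can be chosen with $\|x\|/\Delta\le n^2$.*

*Proof.* Put $\ell=\log L$ and $n_1=\lceil\ell^2\rceil$. Choose $\sqrt\alpha<b_1<b_2<b_3<\sqrt2$, and let $c=(b_1-\sqrt\alpha)^2/4$. Below, $o(1)$ refers to $L\to\infty$, uniformly in the other data.

Draw independent standard Gaussian vectors $w_1,\dots,w_L\in\mathbb R^{n_1}$ and $z\in\mathbb R^{s-1}$. For a number $\mu$ chosen below, set

$$V_i=\mathbb R^{s-1}\oplus\mathbb Rw_i,\qquad x=(\mu z,w_1).$$

On a query whose last $n_1$ coordinates form the vector $a$, the oracle maximizes $|\langle a,w_i\rangle|/\|w_i\|$. Ties go to the largest index. A query with $a=0$ always returns $V_L$, so we may assume $\|a\|=1$.

*Step 1: some incorrect subspace fits every query well.* Take a $(1/n_1)$-net of the unit sphere with at most $(3n_1)^{n_1}$ points. For a fixed net point $a$, the Gaussian tail estimate gives

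$$\Pr\Bigl\{\max_{i\ge2}\langle a,w_i\rangle<b_3\sqrt\ell\Bigr\}\le\exp\bigl(-L^{1-b_3^2/2-o(1)}\bigr).$$

A union bound over the net applies. Moreover, by (4), all the norms $\|w_i\|$ are $(1+o(1))\sqrt{n_1}$ with probability $1-o(1)$. Passing from a unit vector to the net then changes each inner product by $o(1)$. Hence, with probability $1-o(1)$,

$$\max_{i\ge2}\frac{|\langle a,w_i\rangle|}{\|w_i\|}\ge b_2\sqrt{\ell/n_1}\qquad\text{for every unit vector }a.\tag{13}$$

*Step 2: the oracle does not reveal $V_1$.* Split $A=[A_0,A_1]$ after column $s-1$. If $A_0$ has a kernel, the component of $z$ in that kernel is independent of everything the decoder sees. The success probability is then zero.

Otherwise, let $\Pi$ project onto the orthogonal complement of the range of $A_0$. Then

$$y=A_0(\mu z+A_0^\dagger A_1w_1)+\Pi A_1w_1.$$

Put $y'=\mu A_0z+\Pi A_1w_1$. Given $A$ and the $w_i$, the laws of $y$ and $y'$ differ in total variation by at most $\min\{1,\|A_0^\dagger A_1w_1\|/\mu\}$. Choose $\mu$ so that the expectation of this bound is at most $1/100$. It remains to bound the probability that the decoder finds $w_1$ from $y'$.

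The row space $E$ of $\Pi A_1$ has dimension at most $\alpha\ell+1$, and $y'$ depends on $w_1$ only through $P_Ew_1$. Run the decoder on $y'$ using the oracle for $V_2,\dots,V_L$. Given $A$, the queries and the output of this run are independent of $P_E^\perp w_1$.

With probability $1-o(1)$, we have $\|P_Ew_1\|\le(\sqrt\alpha+o(1))\sqrt\ell$. Each query satisfies $|\langle a,P_E^\perp w_1\rangle|\le(b_1-\sqrt\alpha)\sqrt\ell$ except with probability $2L^{-2c}$. There are at most $L^c$ queries. Thus, with probability $1-o(1)$, all of them satisfy

$$|\langle a,w_1\rangle|/\|w_1\|\le(b_1+o(1))\sqrt{\ell/n_1}.$$

By (13), the full oracle gives the same answers, so the two runs coincide. Since $\dim E<n_1$, an output independent of $P_E^\perp w_1$ identifies $w_1$ with probability zero. The overall success probability is therefore at most $1/100+o(1)$. Averaging over $(z,w_1,\dots,w_L)$ gives a fixed instance.

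For Gaussian $A$, identity (B.3) below shows that $\|A_0^\dagger A_1w_1\|$ has the law of $\chi_{n_1}\chi_{s-1}/\chi_{m-s+2}$, with independent chi variables. Its mean is at most $\sqrt{\pi n_1(s-1)/2}\le n$, so $\mu=100n$ suffices. With probability $1-o(1)$, we then have $\|x\|\le n^2$ by Markov's inequality, and $\Delta\ge1$ by (4) and a union bound. We restrict the averaging to this event. □

On the instances of Theorem 2 with Gaussian $A$, Algorithm 1 needs only $O(\log n)$ calls once $m\ge s+C\log L$. With $m\le s+\alpha\log L$, more than $L^c$ calls are necessary.

Two comparisons are useful. First, least squares on the known subspace $V_*$ has mean squared error $\operatorname{dist}(x,V_*)^2+s\rho_*/(m-s-1)$. For $m\le2s$, the last term in (9) is within an absolute factor of this value.

Second, the formula of [12] predicts that message passing needs as many measurements as the worst normalized risk of its denoiser. For $L$ mutually orthogonal subspaces, nearest-subspace projection has risk at zero equal to the expected maximum of $L$ independent $\chi_s^2$ variables. This exceeds $s$ by at least a constant times $\sqrt{s\log L}$. When $s\gg\log L$, Theorem 1 goes below that prediction using the same oracle.

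## 4. Conclusion

For a fixed signal in a union of $L$ subspaces of dimension $s$, an exact nearest-subspace oracle permits recovery from $s+O(\log L)$ Gaussian measurements. The additive order is optimal in the worst case among decoders that see the model only through $L^{o(1)}$ oracle calls. For rationally parametrized unions, linear convergence and stability hold with $s+O(H)$ measurements.

The guarantee is not uniform over all signals, and it does not cover noise chosen after the matrix. The best constant in front of $\log L$ and the extension to non-Gaussian matrices are not settled here.

## Appendix

### A. Proof of Lemma 1 for Finite Models

Fix $V_1,V_2$ and put $D=D(V_1,V_2)$. If $D<q$, then $W=V_1$ and the claims are immediate. Otherwise, $D\ge q\ge400h$. Put $B=P_{V_2}^\perp P_{V_1}$ and $M=G_jB$. Then $\|B\|\le1$, $\operatorname{tr}(BB^T)=D$, and $\|BB^T\|_F\le\sqrt D$.

For a unit vector $w\in\mathbb R^j$, the variable $\|M^Tw\|^2$ has the law of $g^TBB^Tg$. Take a $1/4$-net of the unit sphere with at most $9^j$ points, and apply (4) with parameter $j\log9+h\le D/100$. Except with probability $2e^{-h}$, every net point satisfies $|\|M^Tw\|^2-D|\le0.22D$. Hence $\|MM^T-DI\|\le0.44D$.

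If $Bx\ne0$, let $f=Bx/\|Bx\|$, and otherwise let $f=0$. By (4), $\|G_jf\|^2\le2j+3h$ except with probability $2e^{-h}$. Thus

$$MM^T\succeq0.56D\,I,\qquad\|G_jf\|^2\le D/50.\tag{A.1}$$

We only use the weaker bounds

$$MM^T\succeq\tfrac12D\,I,\qquad\|G_jf\|^2\le D/10.\tag{A.2}$$

The rows of $M$ are linearly independent and lie in $V_1$. Therefore, $\dim W=s-j$ and

$$P_W=P_{V_1}-M^T(MM^T)^{-1}M.\tag{A.3}$$

In particular, $k_W=q+\lfloor D/300\rfloor$, which proves the first part of (5). By (A.2),

$$\|P_W^\perp x\|^2\le\|P_{V_1}^\perp x\|^2+\frac2D\|Mx\|^2\le\|P_{V_1}^\perp x\|^2+\frac15\|Bx\|^2 .$$

Finally, $Bx=P_{V_2}^\perp x-P_{V_2}^\perp P_{V_1}^\perp x$, so $\|Bx\|^2\le2\|P_{V_1}^\perp x\|^2+2\|P_{V_2}^\perp x\|^2$. This proves the second part. A union bound over the $L^2$ pairs completes the proof. □

### B. Proof of Lemma 2 for Finite Models

Fix $W,U,V$, and omit the subscript $W$ from $k,\rho,r,\tau,u$. Almost surely, $A$ is injective on $W$. If $\rho=0$, then $x_W=x$ and $\tau=0$, so there is nothing more to prove.

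Assume $\rho>0$ and put $\eta=\sqrt{h/k}\le C_2^{-1/2}$. Each of the finitely many estimates below fails with probability at most $Ce^{-h}$.

Write $P_W^\perp x=\omega e$, where $\omega\ge0$ and $e\in W^\perp$ is a unit vector. Put $a=Ae$. Let $B$ and $A'$ be the restrictions of $A$ to $W$ and $(W+\mathbb Re)^\perp$. In orthonormal coordinates, $a,B,A'$ are independent and standard Gaussian. Let $\Pi$ project onto the orthogonal complement of the range of $B$. With $b=\omega a+v$,

$$x_W-P_Wx=B^\dagger b,\qquad r=\Pi b.$$

The projector $\Pi$ is uniformly distributed, has rank $k$, and is independent of $a$. By (4) and the Gaussian tail bound,

$$\|\Pi a\|^2=k(1+O(\eta)),\qquad\|\Pi v\|^2=k\sigma^2(1+O(\eta)),\qquad\langle a,\Pi v\rangle=O(\eta k\sigma).$$

For the middle estimate, we represent a uniform direction as a normalized Gaussian vector. Since $\rho=\omega^2+\sigma^2$, it follows that

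$$k\tau^2=\rho(1+O(\eta))\in[\tfrac23\rho,\tfrac32\rho],\qquad\theta_0:=\frac{\langle a,r\rangle/k-\omega}{\tau}=O(\sqrt h).\tag{B.1}$$

The vector $A^Tr$ is orthogonal to $W$. Therefore,

$$\frac{u-x}\tau=\frac{kB^\dagger b}{\|\Pi b\|}+\frac{A'^Tr}{\|r\|}+\theta_0e.\tag{B.2}$$

The second term is standard Gaussian on $(W+\mathbb Re)^\perp$ and is independent of $(a,B)$.

By rotation and scale invariance, the law of the first term is the same for every fixed $b\ne0$. We may thus compute it with an independent standard Gaussian vector $b'$ in place of $b$. Then $\|\Pi b'\|$ is a $\chi_k$ variable independent of $B^\dagger b'$.

Suppose $W\ne\{0\}$, and let $g_W$ be standard Gaussian on $W$. The vector $B^\dagger b'$ is rotation invariant on $W$. Its squared norm has the law of $g_W^T(B^TB)^{-1}g_W$, and hence of $\|g_W\|^2((B^TB)^{-1})_{11}$. The reciprocal of this diagonal entry is the squared distance from one column of $B$ to the span of the others, which is a $\chi_{k+1}^2$ variable. Thus

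$$B^\dagger b'\ \overset{d}{=}\ g_W/\chi_{k+1},\tag{B.3}$$

with independent numerator and denominator. This also holds trivially for $W=\{0\}$.

On an enlarged probability space, (B.2) can therefore be written as

$$\frac{u-x}\tau=\gamma P_Wg+P_W^\perp g+\theta e,\qquad\gamma=\frac{k}{\chi_k\chi_{k+1}},\qquad\theta=\theta_0-\langle g,e\rangle,$$

where $g\sim N(0,I_n)$, $\gamma$, and $\xi$ are independent. We have $\gamma=1+O(\eta)$ and $\theta=O(\sqrt h)$. In particular,

$$\|x_W-x\|^2=\tau^2\gamma^2\|P_Wg\|^2+\omega^2\le Cm\tau^2.$$

Together with (B.1), this proves (6).

Now write $\zeta=\zeta_0+\theta e$. Given $\gamma$, the vector $\zeta_0$ is centered Gaussian with covariance

$$\Sigma=I+(\gamma^2-1)P_W+\lambda^2P_U^\perp,$$

and $\|\Sigma\|\le3$ when $\gamma=1+O(\eta)$. The Gaussian tail bound and the bound on $\theta$ give (7).

Since $\operatorname{tr}S=0$ and $\|S\|\le1$, inequality (4) applied to $\Sigma^{1/2}S\Sigma^{1/2}$ gives

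$$\zeta_0^TS\zeta_0=(\gamma^2-1)\operatorname{tr}(P_WS)+\lambda^2\operatorname{tr}(P_U^\perp S)+O(\sqrt h\,\|S\|_F+h).$$

Also $\langle Se,\zeta_0\rangle=O(\sqrt h)$, so replacing $\zeta_0$ by $\zeta$ changes the quadratic form by $O(h)$. This proves (8). No independence of $\theta$ from $\zeta_0$ is needed.

There are at most $4L^4$ triples $(W,U,V)$, and a union bound completes the proof. □

### C. Extension to Parametrized Models

Let $p\ge1$. We use the following bound of Warren [19], in the form given by Pollack and Roy [20]: any $N$ polynomials of degree at most $\nu'$ in $p'$ real variables take at most $(C\nu'N)^{p'}$ sign patterns in $\{-1,0,1\}^N$.

*Reduction to finitely many classes.* Suppose that a bounded number of $n\times n$ projectors and of vectors of length at most $n+1$ depend rationally on at most $4p$ parameters. Suppose also that each has a nonvanishing common denominator and that all degrees are at most $Cn\nu$.

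Let $\varepsilon=n^{-\kappa}$, where $\kappa$ is a large absolute constant. Record the signs of the denominators and of the vector entries. Compare every projector entry, and every ratio $z_i^2/\|z\|^2$ for each nonzero vector $z$, with all multiples of $\varepsilon^2$ in $[-1,1]$.

After denominators are cleared, the sign-pattern bound shows that these records divide the parameters into at most $(2n\nu)^{C\kappa p}$ classes. Within a class, each vector is either always zero or never zero. The entries of the projectors and of the normalized vectors vary by at most $\varepsilon$.

We apply this separately for each choice of the families involved and of $j$, including the cases $W=\{0\}$ and $U=\mathbb R^n$. We choose one representative per class, for a total of at most $e^{C\kappa H}$. The constant $C_1$ is chosen after $\kappa$, so union bounds over the representatives are valid. Since $h\le n$, inequality (4) also gives $\|G\|,\|A\|,\|\xi\|\le Cn$ except with probability $Ce^{-h}$.

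*Lemma 1.* For pairs with $D(V_1,V_2)\ge q$, use the data $P_{V_1}$, $P_{V_2}$, and $P_{V_2}^\perp P_{V_1}x$. Appendix A gives (A.1) at every representative. Within a class, $D$, $MM^T$, and $\|G_jf\|^2$ vary by at most $n^C\varepsilon$. For large $\kappa$, (A.2) therefore holds throughout each class. The rest of Appendix A is deterministic.

*Lemma 2.* Fix $G$. By (A.3) and Cramer's rule, $P_W$ is rational of degree at most $Cn\nu$ in the parameters of $V_1,V_2$. Its denominator does not vanish, because $M$ has rank $j$. Use the data

$$P_W,\quad P_U,\quad P_V,\quad P_V^\perp x,\quad z=(P_W^\perp x,\sigma).$$

Here $\|z\|^2=\rho_W$. Apply Appendix B at every representative.

At a representative, each column of $B=A|_W$ has distance at least one from the span of the others, except with total probability $2ne^{-h}$. On this event, $\operatorname{tr}(B^TB)^{-1}\le n$. Hence

$$Q=P_WA^TAP_W+P_W^\perp$$

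satisfies $\|Q^{-1}\|\le n$ at the representative. Since $Q$ varies by at most $n^C\varepsilon$, we have $\|Q^{-1}\|\le2n$ throughout the class. This proves injectivity and settles the classes with $z=0$.

In the other classes, put $b=AP_W^\perp x+v$. Then

$$x_W-x=Q^{-1}P_WA^Tb-P_W^\perp x,\qquad r_W=b-AQ^{-1}P_WA^Tb.$$

Both $b$ and $P_W^\perp x$ are images of $z$ under linear maps of norm at most $Cn$ that do not depend on $W$. It follows that $(x_W-x)/\sqrt{\rho_W}$ and $r_W/\sqrt{\rho_W}$ are bounded by $n^C$ and vary by at most $n^C\varepsilon$ within a class. By (B.1), $\tau_W/\sqrt{\rho_W}\ge(2n)^{-1/2}$ at the representative. The same bounds therefore hold for $\zeta$.

Divide (6) by $\rho_W$, and divide (7) by $\|P_V^\perp x\|$ when it is nonzero. For large $\kappa$, every term of these inequalities and of (8) varies by at most $1/10$ within a class. The margin in (B.1) gives the first part of (6). The remaining inequalities follow after increasing $C$. □
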